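\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\E{\mathbb{E}}
\def\O{\Omega}
\def\Lm{\Lambda}
\def\ve{\varepsilon}
\def\la{\langle}
\def\ra{\rangle}
\def\ox{\bar x}
\def\dist{\mathop{\rm dist}}
\def\h{\hfill\square}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\theoremstyle{definition}
\newtheorem{Method}[Theorem]{Method}
\newtheorem{Remark}[Theorem]{Remark}

\begin{document}
\begin{center}
{\bf DIMENSION-FREE COMPLEXITY OF EXTREMAL PRINCIPLES\\ FOR FINITE AND INFINITE SYSTEMS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract.} The extremal principle says that one can either move closer to all the sets of a system or find normals to them that nearly cancel. We determine the dimension-free oracle complexity of this alternative for arbitrary closed sets in Euclidean spaces. For $N$ sets and accuracy $\kappa$ in the quadratic normalization of normals, a new randomized method reduces the residual by a factor $\ve$, or finds the normals, with $O(N\kappa^{-2}\log(1/\ve))$ projections. This is $N$ times fewer than averaged projections need, and the order is optimal. For infinite systems with a farthest-set oracle, and accuracy $\theta$ in the normalization by the sum of norms, a reduction by the factor $1/16$ has complexity of order $\theta^{-4}$. That many different sets must be inspected even if only one set is nonconvex, whereas $O(\theta^{-2})$ calls suffice for convex transversal systems. The lower bounds hold for small $\kappa$ and $\theta$, in high dimension, for all randomized methods whose number of calls and query norms are bounded independently of the dimension.}

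\section{Introduction}

The extremal principle of variational analysis \cite{KM,M} is an alternative. If closed sets $\O_i$ pass near a point, then either they meet nearby or they have normals $x_i^*$ at nearby points, one for each set, that almost cancel. Depending on the normalization, the resulting {\em extremal relations} read
\begin{equation}\label{E2}
\Big\|\sum_{i\in I}x_i^*\Big\|<\kappa\Big(\sum_{i\in I}\|x_i^*\|^2\Big)^{1/2}
\end{equation}
or
\begin{equation}\label{E1}
\Big\|\sum_{i\in I}x_i^*\Big\|<\theta\sum_{i\in I}\|x_i^*\|,
\end{equation}
where $I$ is a finite set of indices. A system that admits no such normals is called transversal.

Mordukhovich and Phan \cite{MP} introduced rates into this principle and carried it to infinite systems. In their rated extremality, shifts of size at most $r$ remove all common points of a finite subsystem from a ball of radius $rR$, and the size $N$ of the subsystem obeys the growth condition $N^{3/2}=o(R)$. Kruger and L\'opez \cite{KL} developed the approach through finite subsystems further. In both papers the subsystem is given, and the normals come from a variational principle. This leaves a question that is basic for semi-infinite programming, the intended application: {\em how many sets must be examined, and how many times, to decide the alternative?}

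For finite systems the closest result is due to Lewis, Luke and Malick \cite[Section~7]{LLM}. They showed that averaged projections converge locally for arbitrary closed sets when \eqref{E2} is impossible, and noted that this proves the extremal principle algorithmically. Their rate amounts to $O(N^2\kappa^{-2}\log(1/\ve))$ projections. For hyperplanes, random projections need only $O(N\kappa^{-2}\log(1/\ve))$ \cite{SV}, but that analysis rests on convexity. The results of \cite{DIL,NR} on alternating projections concern two sets. Lower bounds for projection oracles have recently been studied for optimization over a convex set \cite{Bar} and for pairs of subspaces \cite{Exch}. We know of no earlier sharp bound for many nonconvex sets.

We answer the question for closed sets in $\R^n$, with bounds independent of $n$.
\begin{itemize}
\item {\em Finite systems.} With high probability, $O(N\kappa^{-2}\log(1/\ve))$ projections either produce \eqref{E2} or reduce the root of the sum of squared distances by the factor $\ve$ (Theorem~\ref{T:fin}). So the rate known for hyperplanes is attainable with no regularity of the sets. This order is optimal (Theorem~\ref{T:finlow}).
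\item {\em Infinite systems.} Suppose that an oracle finds a farthest set. Then $O(\theta^{-4})$ calls either produce \eqref{E1} with $|I|=O(\theta^{-2})$ or reduce a given bound on all the distances by the factor $1/16$ (Theorem~\ref{T:inf}). In the worst case, order $\theta^{-4}$ {\em different} sets must be inspected (Theorem~\ref{T:inflow}). This is so even if all the sets but one are convex, although convex transversal systems need only $O(\theta^{-2})$ calls.
\end{itemize}
The lower bounds require $\kappa\le1/16$, $\theta\le1/400$ and high dimension. They apply to all randomized methods whose number of calls and query norms are bounded independently of the dimension.

The main contributions are Theorems~\ref{T:fin} and~\ref{T:inflow}. The method behind the first exploits the fact that the normals in \eqref{E2} may sit at unrelated points. It borrows three devices from stochastic optimization: a table of stored vectors \cite{SAGA}, full passes at random times \cite{KHR}, and exponentially distributed step lengths \cite{ZC}. Theorem~\ref{T:inf} adapts the perceptron and core-set arguments \cite{Nov,BC}. Both lower bounds use chains of hidden coordinates, following \cite{NY,WS,CDHS}, and the chain in Theorem~\ref{T:finlow} is of a familiar kind; compare \cite{YFL}. A fourth power also occurs in stochastic nonconvex optimization \cite{ACD}. In Theorem~\ref{T:inflow} the oracle is exact, and the difficulty is to keep the system transversal at all choices of points.

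Section~2 fixes the terminology and proves a lemma used in both lower bounds. Section~3 treats finite systems. Section~4 gives the method for infinite systems, and Section~5 shows how many sets any method must inspect.

Throughout, norms are Euclidean, $B(x,r)$ is a closed ball, $t_+:=\max\{t,0\}$, and $\E$ denotes expectation. All the sets of a system are nonempty and closed.

\section{Preliminaries from Variational Analysis and Oracle Complexity}

The {\em Fr\'echet normal cone} $\widehat N(x;\O)$ to $\O$ at $x\in\O$ consists of the vectors $x^*$ with $\la x^*,u-x\ra\le o(\|u-x\|)$ as $u\to x$ in $\O$; see \cite{M}. We use two elementary facts. If $y$ is a nearest point of $\O$ to $q$, then $q-y\in\widehat N(y;\O)$. If $x+sv\in\O$ for all small $s\ge0$, then $\la x^*,v\ra\le0$ for all $x^*\in\widehat N(x;\O)$.

For a system $\{\O_i\}_{i\in T}$ in $\R^n$ put
$$
d_i(x):=\dist(x;\O_i),\qquad \rho(x):=\Big(\sum_{i\in T}d_i(x)^2\Big)^{1/2},\qquad \Delta(x):=\sup_{i\in T}d_i(x).
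$$

\begin{Definition}[Transversal systems]
The system is {\sc quadratically $\kappa$-transversal} on $U\subset\R^n$ if \eqref{E2} fails for every finite $I\subset T$, all $x_i\in\O_i\cap U$, and all $x_i^*\in\widehat N(x_i;\O_i)$. It is {\sc $\theta$-transversal} on $U$ if \eqref{E1} fails for all such choices.
\end{Definition}

A {\em method} knows $n$ and $T$, may use randomization, and learns about the sets through calls of two types.
\begin{itemize}
\item A {\em projection call} $(i,x)$ returns a nearest point of $\O_i$ to $x$.
\item A {\em search call} $(x,\delta)$, with $\delta\ge0$, returns ``none'' if $\Delta(x)\le\delta$. Otherwise it returns an index $i$ with $d_i(x)>\delta$, which is that of a farthest set if there is one.
\end{itemize}
Ties are resolved by the oracle. A method is {\em $(Q,M)$-bounded} if it makes at most $Q$ calls, and its query points and its output lie in $B(0,M)$.

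Both lower bounds hide a fixed system in a space of large dimension. Let $\{\Lm_i\}_{i\in{\cal I}}$ be a finite {\em model system} in $\R^{\cal C}$, where ${\cal C}$ is a finite set of coordinates. Fix $\xi\in\R^{\cal C}$ and $\eta>0$, and declare each $i\in{\cal I}$ either {\em public} or {\em concealed}. Given $n_0\in\N$, choose numbers $s_\nu$ for $\nu\in{\cal C}$, and $s_i$ for concealed $i$, in $\{1,\dots,n_0\}$. Define
$$
A\colon\R^{{\cal C}\times\{1,\dots,n_0\}}\to\R^{\cal C},\qquad (Ax)_\nu:=\xi_\nu+x_{\nu,s_\nu}.
$$
The corresponding {\em realization} consists of the sets $A^{-1}(\Lm_i)$, labelled by $i$ if $i$ is public and by $(i,s_i)$ if $i$ is concealed. Every other label $(i,s)$, with $i$ concealed and $s\in\N$, carries the whole space.

The distance from $x$ to $A^{-1}(\Lm_i)$ equals $\dist(Ax;\Lm_i)$. Projections alter only the entries $x_{\nu,s_\nu}$, and normals are those of the model placed in these entries. In particular, transversality on the whole space is preserved. The oracle takes the lexicographically first nearest point in the model, and the first farthest set in a fixed order of ${\cal I}$.

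The {\em record} of a run lists, for each call made so far, its type and the model index of the set projected on or returned, with a blank if there is none. Suppose that every record is assigned a set of {\em visible} coordinates, which can only grow with the record. The other coordinates are {\em hidden}. A point $q\in\R^{\cal C}$ is {\em blind} if $|q_\nu-\xi_\nu|\le\eta$ for all hidden $\nu$.

A call at $x$ is {\em lucky} if $Ax$ is not blind for the preceding record, or if it is a projection call to a label $(i,s_i)$ that no search call has returned. The output counts here as a last call. The model is {\em local} if every projection call onto a model set that precedes the first lucky call has two properties:
\begin{itemize}
\item all nearest points to $q=Ax$ agree with $q$ in the coordinates that are hidden after the call;
\item the set formed by their remaining coordinates depends only on the record and on the remaining coordinates of $q$.
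\end{itemize}

\begin{Lemma}[Hiding a model system]\label{L:hide}
Let the model be local, and let $Q$ and $M$ be given. If $n_0$ is large enough, then for every $(Q,M)$-bounded method there is a realization on which, with probability at least $9/10$, no call is lucky.
\end{Lemma}
{\bf Proof.} Choose all $s_\nu$ and $s_i$ independently and uniformly, and first let the method be deterministic. Fix a record. Consider two choices that agree at its visible coordinates and at the indices returned in it, and suppose that both lead to this record without a lucky call. By locality and induction, the two runs have the same calls and the same answers. Thus the record and these visible values determine at most one candidate for the next call.

The remaining $s_\nu$ and $s_i$ are independent of the visible values. The point of the candidate call has at most $M^2/\eta^2$ entries exceeding $\eta$ in absolute value, and the call names at most one label. Hence the probability that the first lucky call follows this record is at most $(|{\cal C}|M^2\eta^{-2}+1)/n_0$. The number of records does not depend on $n_0$, so the sum of these probabilities is at most $1/10$ for large $n_0$.

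For a randomized method, apply this to each value of its random seed and interchange the two averages. $\h$

\section{Constructive Extremal Principle for Finite Systems of Sets}

Let $T=\{1,\dots,N\}$ with $N\ge2$, and fix Borel selections $P_i$ of the projectors onto $\O_i$. The following method keeps a center $x$, points $y_i\in\O_i$, and a table of normals $g_i$. It does not need to know $\kappa$.

\begin{Method}[Midpoint probing]\label{Alg}
Start with $x=x_0$, $y_i=P_i(x_0)$ and $g_i=0$. At each step draw, independently, an exponential variable $\zeta$ of mean one and a uniform index $j\in\{0,1,\dots,N\}$. Put
$$
h:=-\frac{\zeta}{32}\sum_{i=1}^Ng_i,\qquad q_i:=\frac{x+y_i}{2}+h .
$$
If $j\ge1$, replace $g_j$ by $q_j-P_j(q_j)$. If $j=0$, replace $x$ by $x+h$ and every $y_i$ by $P_i(q_i)$.
\end{Method}

Each $g_i$ is a Fr\'echet normal to $\O_i$ at the point where it was last computed. A step uses $2N/(N+1)<2$ projections on average. The probes are made at midpoints so that a new normal far from $(x-y_i)/2$, which would spoil the table, yields a comparable gain in $\|x-y_i\|^2$.

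To express this, put $p_i:=(x-y_i)/2$, $S:=\sum_ig_i$, and
$$
\Phi:=\sum_i\|p_i\|^2,\quad D:=\sum_i\|g_i-p_i\|^2,\quad \Psi:=\Phi+\frac{\|S\|^2}{64}+\frac D8,\quad W:=\|S\|^2+D.
$$
A subscript $k$ denotes the value after $k$ steps, and $\E_k$ denotes expectation given the first $k$ steps.

\begin{Lemma}[Descent estimate]\label{L:drift}
For arbitrary closed sets and all $k$,
\begin{equation}\label{drift}
\E_k\Psi_{k+1}\le\Psi_k-\frac{W_k}{32(N+1)}.
\end{equation}
\end{Lemma}
{\bf Proof.} Fix the current state. For $t\ge0$ let
$$
q_i(t):=x-p_i-tS/32,\qquad n_i(t):=q_i(t)-P_i(q_i(t)),\qquad\varphi_i(t):=\|n_i(t)\|^2=d_i(q_i(t))^2.
$$
The function $\varphi_i$ is locally Lipschitz and grows at most quadratically. We have $\varphi_i(t')\le\|n_i(t)-(t'-t)S/32\|^2$, with equality at $t'=t$. Hence $\varphi_i'(t)=-\la n_i(t),S\ra/16$ for almost all $t$.

Integration by parts gives $\E\varphi_i(\zeta)=\varphi_i(0)+\E\varphi_i'(\zeta)$. Also $\varphi_i(0)\le\|p_i\|^2$, because $x-2p_i\in\O_i$. Writing $n_i:=n_i(\zeta)$, we obtain
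\begin{equation}\label{exp}
\E\|n_i\|^2\le\|p_i\|^2-\tfrac1{16}\E\la n_i,S\ra.
\end{equation}
Put $C:=\sum_i\E\la n_i,S\ra$ and $V:=\sum_i\E\|n_i-p_i\|^2$.

If $j=0$, then $S$ is unchanged and $p_i$ becomes $p_i':=(p_i+n_i)/2$. We have
\begin{align*}
\|p_i'\|^2&=\tfrac12\|p_i\|^2+\tfrac12\|n_i\|^2-\tfrac14\|n_i-p_i\|^2,\\
\|g_i-p_i'\|^2&\le\tfrac32\|g_i-p_i\|^2+\tfrac34\|n_i-p_i\|^2.
\end{align*}
By \eqref{exp}, the expected change of $\Psi$ in this case is at most
\begin{equation}\label{case0}
-\frac C{32}-\frac V4+\frac18\Big(\frac D2+\frac{3V}4\Big)=\frac{-C-5V+2D}{32}.
\end{equation}

If $j\ge1$, then $\Phi$ is unchanged and $S$ becomes $S+n_j-g_j$. Summed over $j=1,\dots,N$, the expected changes of $D$ total $V-D$, and those of $\|S\|^2$ total
$$
2C-2\|S\|^2+\sum_j\E\|n_j-g_j\|^2\le2C-2\|S\|^2+2V+2D.
$$
The expected changes of $\Psi$ therefore total at most
\begin{equation}\label{case1}
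\frac{C+5V-3D-\|S\|^2}{32}.
\end{equation}
Adding \eqref{case0} and \eqref{case1} and dividing by $N+1$ gives \eqref{drift}. $\h$

\begin{Theorem}[Constructive extremal principle for finite systems]\label{T:fin}
Let $\O_1,\dots,\O_N$ be nonempty closed sets in $\R^n$, let $\kappa\in(0,1]$, and put $\rho_0:=\rho(x_0)$. In Method~{\rm\ref{Alg}}, let $\sigma\in\N\cup\{\infty\}$ be the first time at which the normals $g_i$ satisfy \eqref{E2}. Let $\Gamma$ be the supremum of the distances from $x_0$ to all centers, query points and answers produced up to time $\sigma$. Then:

{\bf(i)} For all $k$,
$$
\E\big[\rho(x_k)^2\,{\bf 1}_{\{\sigma\ge k\}}\big]\le\frac98\Big(1-\frac{\kappa^2}{68(N+1)}\Big)^k\rho_0^2.
$$

{\bf(ii)} $\E\Gamma\le(4/\kappa+\sqrt N)\rho_0$.

{\bf(iii)} Almost surely on $\{\sigma=\infty\}$, the centers converge to a point of $\bigcap_i\O_i$.
\end{Theorem}
{\bf Proof.} We have $\Psi_0=9\rho_0^2/32$ and $\rho(x_k)^2\le4\Psi_k$. Before time $\sigma$,
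$$
\Phi\le2\sum_i\|g_i\|^2+2D\le2\kappa^{-2}\|S\|^2+2D,
$$
and so
\begin{equation}\label{PL}
W_k\ge\tfrac8{17}\kappa^2\Psi_k\quad\mbox{for }k<\sigma.
\end{equation}
Inserting this in \eqref{drift} and iterating shows that
\begin{equation}\label{geo}
\E\big[\Psi_k{\bf 1}_{\{\sigma\ge k\}}\big]\le\Big(1-\frac{\kappa^2}{68(N+1)}\Big)^k\Psi_0,
\end{equation}
which proves (i).

Let $L:=\sum_{k<\sigma}\|x_{k+1}-x_k\|$, and let $h_k$ be the shift drawn after $k$ steps. Since $\|q_i-x\|\le\|p_i\|+\|h\|$ and $d_i(q_i)\le\|q_i-y_i\|\le\|p_i\|+\|h\|$, we have
$$
\Gamma\le L+2\sup_k\|h_k\|+2\sup_k\sqrt{\Psi_k}.
$$
We estimate the three terms in turn.

For $k<\sigma$ with $\Psi_k>0$, \eqref{PL} gives $W_k/\sqrt{\Psi_k}\ge\frac23\kappa\|S_k\|$. By \eqref{drift} and the concavity of the square root,
$$
\E_k\sqrt{\Psi_{k+1}}\le\sqrt{\Psi_k}-\frac\kappa3\cdot\frac{\|S_k\|}{32(N+1)}=\sqrt{\Psi_k}-\frac\kappa3\,\E_k\|x_{k+1}-x_k\|.
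$$
If $\Psi_k=0$, the state no longer changes. Hence $\E L\le3\sqrt{\Psi_0}/\kappa$.

Next, $\E_k\|h_k\|^2=\|S_k\|^2/512$, so \eqref{drift} gives $\E\sum_k\|h_k\|^2\le(N+1)\Psi_0/16$.

Finally, $\Psi_k$ is a nonnegative supermartingale. Thus $\sup_k\Psi_k$ exceeds $\lambda^2$ with probability at most $\Psi_0/\lambda^2$, and $\E\sup_k\sqrt{\Psi_k}\le2\sqrt{\Psi_0}$. Altogether,
$$
\E\Gamma\le\big(3/\kappa+\tfrac12\sqrt{N+1}+4\big)\sqrt{\Psi_0}.
$$
This implies (ii), since $\sqrt{\Psi_0}\le\frac47\rho_0$.

Almost surely on $\{\sigma=\infty\}$, we have $L<\infty$ and, by \eqref{geo}, $\Psi_k\to0$. This proves (iii). $\h$\medskip

The next corollary gives the number of projections. It also applies the method to transversal systems and to the rated extremal configurations of \cite{MP}.

\begin{Corollary}[Complexity, convergence, and rated extremality]\label{C:fin}
Let $\ve\in(0,1/2]$ and $\kappa\in(0,1]$.

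{\bf(i)} Put $k:=\lceil68(N+1)\kappa^{-2}\ln(12/\ve^2)\rceil$. With probability at least $9/10$, either $\sigma<k$ or $\rho(x_k)\le\ve\rho_0$. The first $k$ steps use at most $N+2k$ projections on average.

{\bf(ii)} If the system is quadratically $\kappa$-transversal on $B(x_0,\delta)$, then with probability at least $1-(4/\kappa+\sqrt N)\rho_0/\delta$ we have $\sigma=\infty$ and the centers converge to a common point.

{\bf(iii)} Let $\ox\in\bigcap_i\O_i$, $\|a_i\|\le r$, and $\bigcap_i(\O_i-a_i)\cap B(\ox,rR)=\emptyset$. Run the method on the sets $\O_i-a_i$ from $\ox$. With probability at least $1-(4\sqrt N/\kappa+N)/R$ it finds normals to the sets $\O_i$, at points of $B(\ox,rR+r)$, that satisfy \eqref{E2}.
\end{Corollary}
{\bf Proof.} Apply Markov's inequality in Theorem~\ref{T:fin}. In (ii), the event $\Gamma\le\delta$ forces $\sigma=\infty$. In (iii), we have $\rho_0\le\sqrt N r$, and the event $\Gamma\le rR$ forces $\sigma<\infty$ almost surely. $\h$

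\begin{Remark}[Comparison with averaged projections]
Take $N$ hyperplanes through the origin whose unit normals have a Gram matrix with least eigenvalue $\kappa^2>0$. This system is quadratically $\kappa$-transversal. An averaged projection step costs $N$ projections and, in the slowest direction, multiplies the residual by $1-\kappa^2/N$. So the extra factor $N$ in the bound of \cite{LLM} cannot be removed for averaged projections.
\end{Remark}

We now show that the order in Corollary~\ref{C:fin}(i) is optimal. Note that Method~\ref{Alg} with $x_0=0$ becomes $(Q,M)$-bounded if it is aborted when it exceeds ten times the expected bounds above. This lowers its probability of success by at most $2/10$.

\begin{Theorem}[Lower bound for finite systems]\label{T:finlow}
Let $N\ge2$, $0<\kappa\le1/16$, $0<\ve\le1/2$, $M>0$, and let $Q$ be an integer with
$$
0\le Q\le\frac{N\ln(1/\ve)}{240\,\kappa^2}.
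$$
There is $n$ such that for every $(Q,M)$-bounded method in $\R^n$ there is a system of $N$ closed sets, quadratically $\kappa$-transversal on $\R^n$, on which the output $x$ satisfies $\rho(x)>\ve\rho(0)$ with probability at least $9/10$.
\end{Theorem}
{\bf Proof.} Put $\beta:=2\kappa$, $K:=Q+2$, $\delta_k:=(1-4\beta^2)^k$ and $\ell_k:=4\beta\delta_{k-1}$. Then $\delta_k=\delta_{k-1}-\beta\ell_k$. For $a\in\R^K_+$, let $\iota=\iota(a)$ be the first $k<K$ with $a_k<\ell_k$, or $K$ if there is none, and set $f(a):=\delta_{\iota-1}-\beta a_\iota$. This function is lower semicontinuous. In $\R\times\R^K$ consider the closed sets
$$
\Lm:=\{(y,a)\mid y=0\},\qquad\Lm':=\{(y,a)\mid a\ge0,\ |y|\ge f(a)\}.
$$
The model consists of $P:=\lfloor N/2\rfloor$ copies of this pair, acting on disjoint blocks of coordinates, together with the whole space if $N$ is odd. All indices are public.

From any $(y,a)\in\Lm'$, small moves in both directions $(\pm\beta,e_\iota)$ stay in $\Lm'$. So every normal $(y^*,a^*)$ to $\Lm'$ satisfies $\beta|y^*|\le\|a^*\|$. Let $(\mu,0)$ be normal to $\Lm$, and let $z:=(\mu+y^*,a^*)$. Then both $\mu^2$ and $\|(y^*,a^*)\|^2$ are at most $(1+\beta^{-2})\|z\|^2$, so their sum is at most $\kappa^{-2}\|z\|^2$. Different blocks are orthogonal, and hence the model is quadratically $\kappa$-transversal.

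Put $\eta:=\ell_K/16$, and let $\xi=(0,\eta,\dots,\eta)$ in each block. Then $\rho(\xi)^2\le P$. After $k$ projection calls to the copy of $\Lm'$ in a block, declare $y,a_1,\dots,a_k$ visible in that block. Here $k\le K-2$.

Let $q=(y^0,a^0)$ be blind in this block, so that $0\le a^0_l\le\ell_l/8$ for $l>k$. Its squared distance to $\Lm'$ is the minimum over $a\ge0$ of
$$
\|a-a^0\|^2+\big(f(a)-|y^0|\big)_+^2.
$$
We claim that every minimizer has $\iota(a)\le k+1$. Suppose that $\iota=\iota(a)\ge k+2$, and replace $a_l$ by $a_l^0$ for all $l>k$. The new value of $f$ is at most $\delta_k$. Thus the second term grows by at most
$$
\delta_k^2-f(a)_+^2\le\sum_{k<l<\iota}\tfrac12\ell_l^2+\tfrac12\ell_\iota a_\iota,
$$
while the first falls by at least $\sum_{k<l<\iota}(7\ell_l/8)^2+(a_\iota-a_\iota^0)^2$. Since $(a_\iota-a^0_\iota)^2-\frac12\ell_\iota a_\iota\ge-\frac18\ell_\iota^2$, the net decrease is at least $\frac{17}{64}\ell_{k+1}^2-\frac18\ell_\iota^2>0$. This proves the claim.

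The condition $\iota(a)\le k+1$, and the value of $f$ under it, involve only $a_1,\dots,a_{k+1}$. So the model is local. Moreover, $f\ge\delta_{k+1}$ under this condition, which gives
$$
\dist(q;\Lm)^2+\dist(q;\Lm')^2\ge|y^0|^2+(\delta_{k+1}-|y^0|)_+^2\ge\tfrac12\delta_{k+1}^2.
$$
Apply Lemma~\ref{L:hide}. If no call is lucky, the output is blind, and the counters $k$ of the blocks add up to at most $Q$. By convexity, and since $1-4\beta^2\ge e^{-5\beta^2}$ and $P\ge N/3$,
$$
\rho(x)^2\ge\frac P2(1-4\beta^2)^{2+2Q/P}\ge\frac P2\,e^{-10/64}\sqrt\ve>P\ve^2\ge\ve^2\rho(0)^2.
$$
This completes the proof. $\h$

\section{Constructive Extremal Principle for Infinite Set Systems}

Now let $T$ be arbitrary. The residual is $\Delta$, and the matching normalization of normals is \eqref{E1}. No finite subsystem is given in advance, and no growth condition is assumed.

\begin{Theorem}[Constructive extremal principle for infinite systems]\label{T:inf}
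Let $\{\O_i\}_{i\in T}$ be nonempty closed sets in $\R^n$, let $\Delta(x_0)\le r$ with $r>0$, and let $\theta,\ve\in(0,1)$. Put $L:=\lceil25\theta^{-2}\rceil$. There is a deterministic method that makes at most $2L\lceil2L\ln(1/\ve)\rceil$ calls, all in $B(x_0,21r/\theta)$, and finds one of the following:

{\bf(a)} a point $x\in B(x_0,21r/\theta)$ with $\Delta(x)\le\ve r$;

{\bf(b)} a set $I\subset T$ with $|I|\le L$, points $x_i\in\O_i\cap B(x_0,22r/\theta)$, and normals $x_i^*\in\widehat N(x_i;\O_i)$ satisfying \eqref{E1}.
\end{Theorem}
{\bf Proof.} The method works in rounds. A round starts from a pair $(x,d)$ with $\Delta(x)\le d$, the first pair being $(x_0,r)$. Put $d':=d\sqrt{1-1/L}$ and $w_0:=0$. For $s=0,\dots,L-1$, make the search call $(z_s,d')$ at $z_s:=x-w_s/L$.

If the answer is ``none'', start a new round from $(z_s,d')$. If the answer is an index $i_s$, take a nearest point $x_{i_s}$ of $\O_{i_s}$ to $x$, using the same point whenever an index recurs within the round. Set $p_s:=x-x_{i_s}$ and $w_{s+1}:=w_s+p_s$.

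In the latter case $\|p_s\|\le d$ and $\|p_s-w_s/L\|\ge d_{i_s}(z_s)>d'$. Squaring gives $2\la p_s,w_s\ra\le d^2+\|w_s\|^2/L$, and so
$$
\|w_{s+1}\|^2\le(1+1/L)\|w_s\|^2+2d^2.
$$
Hence $\|w_s\|^2\le2(e-1)Ld^2<4Ld^2$ for $s\le L$. It follows that $\|z_s-x\|\le2d/\sqrt L$ and $\|p_s\|>d'-2d/\sqrt L>d/2$.

Suppose that all $L$ search calls of a round return indices. Let $x_i^*$ be the sum of the vectors $p_s$ with $i_s=i$. These vectors are equal, so $x_i^*\in\widehat N(x_i;\O_i)$ and $\sum_i\|x_i^*\|>Ld/2$. On the other hand, $\|\sum_ix_i^*\|=\|w_L\|<2\sqrt L\,d$. Since $4/\sqrt L<\theta$, this is \eqref{E1}.

If this never happens, then $d\le\ve r$ after $\lceil2L\ln(1/\ve)\rceil$ rounds. The values of $d$ in all rounds add up to at most $2Lr$. So all query points lie within $4\sqrt L\,r<21r/\theta$ of $x_0$, and the points $x_i$ lie within $22r/\theta$ of $x_0$. $\h$\medskip

To compare with the rates in \cite{MP}, let $\ox$ be a common point and shift the sets by at most $r$. Suppose that no point of $B(\ox,rR)$, where $R>21$, is within $r/16$ of all the shifted sets. Then Theorem~\ref{T:inf} with $\theta=21/R$ finds extremal relations among $O(R^2)$ sets after inspecting $O(R^4)$ sets.

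\begin{Remark}[Two cases where the square suffices]\label{R:conv}
Let the system be $\theta$-transversal on $\R^n$. The rounds above then continue indefinitely and converge to a common point within $21r/\theta$ of $x_0$. If the sets are convex, projecting onto a set at distance more than $\ve r$ reduces the squared distance to this common point by more than $\ve^2r^2$. So the classical remotest-set method \cite{GPR} reaches $\Delta\le\ve r$ in $O(\ve^{-2}\theta^{-2})$ calls.

If instead the sets are arbitrary but their number is fixed, then Corollary~\ref{C:fin} with $\kappa=\theta$ gives $O(\theta^{-2})$ calls for fixed $\ve$.
\end{Remark}

\section{The Number of Sets That Must Be Inspected}

In view of Remark~\ref{R:conv}, one might expect a better method to need only $O(\theta^{-2})$ calls in general. The next theorem rules this out. It counts different sets, so it applies however many projections are made onto sets already seen.

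\begin{Theorem}[Fourth-power lower bound for infinite systems]\label{T:inflow}
Let $0<\theta\le1/400$, $Q\in\N$ and $M>0$. There is $n$ such that for every $(Q,M)$-bounded method in $\R^n$ there are two countable systems of closed sets with the following properties.

{\bf(i)} The systems differ in one set only. Their other members are one hyperplane, finitely many half-spaces, and copies of $\R^n$. Both have $\Delta(0)\le2$.

{\bf(ii)} The first system is $\theta$-transversal on $\R^n$. The second has $\Delta(x)\ge1/7$ for all $x\in\R^n$.

{\bf(iii)} Run the method on both systems with the same random seed. With probability at least $9/10$, either the search calls return at least $10^{-10}\theta^{-4}$ different indices in each run, or the two runs receive identical answers and their output $x$ has $\Delta(x)\ge1/7$ in both systems.
\end{Theorem}

Take $x_0=0$, $r=2$ and $\ve=1/16$ in Theorem~\ref{T:inf}. On the first system only outcome (a) is possible, and on the second only outcome (b). A $(Q,M)$-bounded method that delivers a correct outcome with probability at least $2/3$ on every system must therefore inspect $10^{-10}\theta^{-4}$ different sets, with probability more than $1/2$, on each of these two.

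\medskip\noindent{\bf Proof of Theorem~\ref{T:inflow}.} We divide the proof into five steps.

\medskip\noindent{\bf Step 1: the model.} Let $m$ be the largest multiple of $64$ with $33\sqrt m\le1/\theta$. Then $m\ge128$ and $m\ge\frac12(33\theta)^{-2}$. Put
$$
K:=m/64,\qquad\beta:=m^{-1/2},\qquad\tau:=32/m,
$$
so that $K\tau=1/2$ and $\beta\le1/8$. The coordinates are $y$, $t$, $a_k$ and $u_{kj}$, for $1\le k\le K$ and $1\le j\le m$. Write $u_k:=(u_{k1},\dots,u_{km})$, and let $\bar u_k$ be the mean of its entries. Define
\begin{align*}
f_{kj}&:=2-\frac kK-t+\beta\sum_{l\le k}a_l-\sum_{l<k}\bar u_l-u_{kj},\\
c_l&:=\frac1m\sum_{j=1}^m(u_{lj}-\tau|y|)_+,\qquad
\pi_l:=\frac1m\min_{|J'|=m/2}\ \sum_{j\in J'}(\tau|y|-u_{lj})_+,\\
F&:=t-|y|-\beta a_1+\sum_{l=1}^{K-1}\Big[c_l-(\beta a_{l+1}-\pi_l)_+\Big],
\end{align*}
where $J'$ ranges over subsets of $\{1,\dots,m\}$. The first model consists of
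$$
\Lm_0:=\{y=0\},\qquad\Lm_1:=\{a\ge0,\ F\le0\},\qquad H_{kj}:=\{f_{kj}\le0\}.
$$
The second is obtained by replacing $\Lm_1$ with its subset $\widetilde\Lm_1:=\{a\ge0,\ F+c_K\le0\}$. The sets $\Lm_0$ and $\Lm_1$ are public and come first in the order. The half-spaces are concealed and are ordered by increasing $k$.

The idea is that the half-spaces of block $k$ reveal the coordinates of $u_k$ one at a time. The set $\Lm_1$ charges for raising these coordinates above $\tau|y|$. Once half of them reach that level, it offers a new direction $a_{k+1}$, which keeps the system transversal. But this direction is obstructed by the next block, and the search must start again.

We will use the formula
\begin{equation}\label{norms}
\|\nabla f_{kj}\|^2=2+(2k-1)/m\in[2,4].
\end{equation}
Note also that $c_l$ is nonincreasing and $\tau$-Lipschitz in $|y|$, while $\pi_l$ is $\tau/2$-Lipschitz in $|y|$. Hence $F$ is $2$-Lipschitz in $y$, and it decreases at rate at least $1/2$ as $|y|$ grows.

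\medskip\noindent{\bf Step 2: the first model is $\theta$-transversal.} Fix $w\in\Lm_1$. Let $k$ be the first index less than $K$ with $\pi_k(w)>0$, or $k:=K$ if there is none. Let $v$ have the entry $1$ at $a_k$, the entry $\beta$ at every $u_{kj}$, and zeros elsewhere.

Either $k=1$ or $\pi_{k-1}(w)=0$, and $a_k\ge0$. So the term of $F$ containing $a_k$ decreases at rate $\beta$ along $v$. If $k=K$, no term of $F$ contains $u_k$. If $k<K$, then $\pi_k(w)>0$ means that fewer than $m/2$ entries of $u_k$ are at least $\tau|y|$. Thus $c_k$ initially increases at rate at most $\beta/2$, while $\pi_k$ does not increase. In all cases $F(w+sv)\le F(w)-\beta s/2$ for small $s\ge0$.

Consequently, small moves from $w$ in both directions
$$
v^\pm:=v+\tfrac14\beta e_t\pm\tfrac18\beta e_y
$$
stay in $\Lm_1$. Moreover, $\|v^\pm\|\le2$ and $\la\nabla f_{lj},v^\pm\ra=-\beta/4$ for {\em all} $l$ and $j$.

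Now take normals $\mu e_y$ to $\Lm_0$, $w^*\in\widehat N(w;\Lm_1)$, and $\lambda_{lj}\nabla f_{lj}$ to $H_{lj}$, where $\lambda_{lj}\ge0$. Let $z$ be their sum, and put $\lambda:=\sum_{l,j}\lambda_{lj}$. Pairing $z$ with the appropriate one of $v^\pm$ gives
$$
2\|z\|\ge\tfrac18\beta\,(|\mu|+2\lambda).
$$
By \eqref{norms}, the norms of all the normals other than $w^*$ add up to at most $|\mu|+2\lambda\le16\|z\|/\beta$. Hence $\|w^*\|\le\|z\|+16\|z\|/\beta$. The sum of all the norms is at most $33\|z\|/\beta\le\|z\|/\theta$, as required.

\medskip\noindent{\bf Step 3: the second model has $\Delta\ge1/7$ everywhere.} Consider the linear function
$$
G:=t-\beta\sum_{l\le K}a_l+\sum_{l\le K}\bar u_l,\qquad\|\nabla G\|\le2.
$$
We have $c_l\ge\bar u_l-\tau|y|$, and $(\beta a_{l+1}-\pi_l)_+\le\beta a_{l+1}$ when $a\ge0$. Therefore $G\le\frac32|y|$ on $\widetilde\Lm_1$. Also, the mean of $f_{K1},\dots,f_{Km}$ is $1-G$.

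Let $q$ be within $\delta$ of every set. Then $1-G(q)\le2\delta$ by \eqref{norms}. A nearest point of $\widetilde\Lm_1$ to $q$ has $|y|\le2\delta$, so $G(q)\le3\delta+2\delta$. Thus $\delta\ge1/7$.

\medskip\noindent{\bf Step 4: answers at blind points.} Put $\eta:=1/(4m)$. Let $\xi$ have $y=t=0$, all $a_l=\eta$, and all $u_{lj}=-2\eta$. Then $\|\xi\|\le1/4$. The origin lies in $\Lm_0$ and $\widetilde\Lm_1$, and it is within $\sqrt2$ of every half-space. So $\Delta(\xi)\le2$ in both models.

To a record we attach a state $(k,J)$, starting from $(1,\emptyset)$. When a search call returns a half-space $H_{kj}$ of the current block $k$, add $j$ to $J$. When $|J|$ reaches $m/4$, pass to $(k+1,\emptyset)$. Once $k=K$, the state no longer changes and all coordinates are visible. For $k<K$ the visible coordinates are
$$
y,\quad t,\quad a_1,\dots,a_k,\quad u_1,\dots,u_{k-1},\quad u_{kj}\ \ (j\in J).
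$$
Fix a state with $k<K$ and a blind point $q$. Its hidden coordinates satisfy $a_l\in[0,2\eta]$ and $u_{lj}\in[-3\eta,-\eta]$.

\smallskip{\em A search call at $q$ returns no half-space of a block $l>k$.} Indeed,
$$
f_{lj}(q)-\frac1m\sum_{j'=1}^mf_{kj'}(q)\le(l-k)\Big(-\frac1K+2\beta\eta+3\eta\Big)\le0,
$$
and the norms in \eqref{norms} increase with the block. So some half-space of block $k$ is at least as far from $q$ as $H_{lj}$, and it comes earlier in the order.

\smallskip{\em Every nearest point $w$ of $\Lm_1$ to $q$ agrees with $q$ in the hidden coordinates.} Let $h$ be the hidden part of $w-q$, and let $b:=|y(w)|$. For $k\le l<K$, let $h_l$ be the norm of the part of $h$ in the coordinates $a_{l+1}$ and $u_l$.

Every $J'$ of size $m/2$ contains at least $m/4$ hidden entries of $u_l$. Keeping exactly $m/4$ of them in the sum defining $\pi_l$, we get
$$
\pi_l(w)\ge\tfrac14\tau b+\tfrac14\eta-\tfrac12\beta\|u_l(h)\|.
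$$
Also $\beta a_{l+1}(w)\le\frac14\eta+\beta|a_{l+1}(h)|$. Since $\tau/4=8\beta^2$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{gate}
\delta_l:=\big(\beta a_{l+1}(w)-\pi_l(w)\big)_+\le\big(\tfrac54\beta h_l-8\beta^2b\big)_+.
\end{equation}
Maximizing over $b$ shows that $b\,\delta_l\le\frac{25}{512}h_l^2$. For $\delta:=\sum_{l=k}^{K-1}\delta_l$ we conclude that
\begin{equation}\label{small}
b\,\delta\le\frac{\|h\|^2}{16},\qquad\delta^2\le\frac{25}{16}K\beta^2\|h\|^2\le\frac{\|h\|^2}{32}.
\end{equation}

The point $w-h$ still has $a\ge0$. Its hidden entries $u_{lj}$ are negative, so none of the terms $c_l$ has increased. The terms of $F$ with $l<k$ are unchanged. Hence $F(w-h)\le F(w)+\delta$. Raising $|y|$ from $b$ to $b+2\delta$ therefore brings $w-h$ back into $\Lm_1$.

The set $\Lm_1$ is symmetric in $y$, so $y(w)$ and $y(q)$ do not have opposite signs, and we may raise $|y|$ on the side of $y(q)$. By \eqref{small}, the squared distance to $q$ then changes in total by at most
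$$
-\|h\|^2+4b\,\delta+4\delta^2\le-\tfrac58\|h\|^2.
$$
As $w$ is a nearest point, $h=0$.

\smallskip The estimate \eqref{gate} holds for every point $w$, nearest or not. Applied with $h=0$, it shows that the terms $(\beta a_{l+1}-\pi_l)_+$ with $l\ge k$ vanish at all points that share the hidden coordinates of $q$. The hidden entries also contribute nothing to the terms $c_l$. So on this slice the set $\Lm_1$ is described by the visible coordinates alone. The set $\Lm_0$ and the half-spaces returned so far involve only visible coordinates as well. Thus the first model is local.

Finally, $u_K$ is hidden, so $c_K=0$ at all nearest points of $\Lm_1$ to $q$. These points lie in $\widetilde\Lm_1\subset\Lm_1$. Hence the two models have the same distances and the same nearest points at $q$.

\medskip\noindent{\bf Step 5: conclusion.} Apply Lemma~\ref{L:hide} to the first model, and realize the second with the same numbers $s_\nu$ and $s_i$. Assertions (i) and (ii) follow from Steps 1--4.

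With probability at least $9/10$, no call in the first run is lucky. By Step~4, the two runs then coincide as long as $k<K$. If $k$ never reaches $K$, their common output is blind, and Step~3 gives $\Delta\ge1/7$ at it in both systems. If $k$ reaches $K$, then by that time both runs have been given at least
$$
(K-1)\frac m4\ge\frac{m^2}{512}\ge\frac{\theta^{-4}}{2048\cdot33^4}\ge10^{-10}\theta^{-4}
$$
different indices. This proves (iii). $\h$

\begin{Remark}[Extremal systems of cones]
The sets $\Lm_0$ and $\widetilde\Lm_1$ are cones, and each $H_{kj}$ is a translate of a half-space through the origin. By scaling Step~3, arbitrarily small shifts give these cones an empty intersection. So the second system is a translate, set by set, of a system that is extremal in the classical sense. It admits relations \eqref{E1} among $O(\theta^{-2})$ sets by Theorem~\ref{T:inf}, but order $\theta^{-4}$ sets must be inspected to certify them.
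\end{Remark}

\begin{Remark}[Limits of the results]
The dimension required by Lemma~\ref{L:hide} is large, and we claim no lower bound in a fixed dimension. For infinite systems and $\ve\le1/16$, the upper and lower bounds differ by a factor of order $\log(1/\ve)$, and we do not know whether this factor is needed. We also do not know whether a deterministic method can attain the bound of Corollary~\ref{C:fin}.
\end{Remark}

\begin{thebibliography}{99}\small
\bibitem{ACD} Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro and B. Woodworth, Lower bounds for non-convex stochastic optimization, {\em Math. Program.} 199 (2023), 165--214.
\bibitem{BC} M. B\u adoiu and K. L. Clarkson, Smaller core-sets for balls, {\em Proc. SODA}, 2003.
\bibitem{CDHS} Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford, Lower bounds for finding stationary points I, {\em Math. Program.} 184 (2020), 71--120.
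\bibitem{SAGA} A. Defazio, F. Bach and S. Lacoste-Julien, SAGA: a fast incremental gradient method with support for non-strongly convex composite objectives, {\em Proc. NIPS}, 2014.
\bibitem{DIL} D. Drusvyatskiy, A. D. Ioffe and A. S. Lewis, Transversality and alternating projections for nonconvex sets, {\em Found. Comput. Math.} 15 (2015), 1637--1651.
\bibitem{GPR} L. G. Gubin, B. T. Polyak and E. V. Raik, The method of projections for finding the common point of convex sets, {\em USSR Comput. Math. Math. Phys.} 7 (1967), no.~6, 1--24.
\bibitem{KHR} D. Kovalev, S. Horv\'ath and P. Richt\'arik, Don't jump through hoops and remove those loops: SVRG and Katyusha are better without the outer loop, {\em Proc. ALT}, 2020.
\bibitem{KL} A. Y. Kruger and M. A. L\'opez, Stationarity and regularity of infinite collections of sets, {\em J. Optim. Theory Appl.} 154 (2012), 339--369.
\bibitem{KM} A. Y. Kruger and B. S. Mordukhovich, Extremal points and the Euler equation in nonsmooth optimization, {\em Dokl. Akad. Nauk BSSR} 24 (1980), 684--687.
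\bibitem{LLM} A. S. Lewis, D. R. Luke and J. Malick, Local linear convergence for alternating and averaged nonconvex projections, {\em Found. Comput. Math.} 9 (2009), 485--513.
\bibitem{M} B. S. Mordukhovich, {\em Variational Analysis and Generalized Differentiation I}, Springer, Berlin, 2006.
\bibitem{MP} B. S. Mordukhovich and H. M. Phan, Rated extremal principles for finite and infinite systems, arXiv:1102.5304 (2011).
\bibitem{NY} A. S. Nemirovski and D. B. Yudin, {\em Problem Complexity and Method Efficiency in Optimization}, Wiley, 1983.
\bibitem{NR} D. Noll and A. Rondepierre, On local convergence of the method of alternating projections, {\em Found. Comput. Math.} 16 (2016), 425--455.
\bibitem{Nov} A. B. J. Novikoff, On convergence proofs on perceptrons, {\em Proc. Symposium on the Mathematical Theory of Automata}, 1962.
\bibitem{SV} T. Strohmer and R. Vershynin, A randomized Kaczmarz algorithm with exponential convergence, {\em J. Fourier Anal. Appl.} 15 (2009), 262--278.
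\bibitem{WS} B. Woodworth and N. Srebro, Tight complexity bounds for optimizing composite objectives, {\em Proc. NIPS}, 2016.
\bibitem{YFL} P. Yue, C. Fang and Z. Lin, On the lower bound of minimizing Polyak--\L ojasiewicz functions, {\em Proc. COLT}, 2023.
\bibitem{ZC} Q. Zhang and A. Cutkosky, Random scaling and momentum for non-smooth non-convex optimization, {\em Proc. ICML}, 2024.
\bibitem{Bar} The $\Omega(\ve^{-2})$ complexity barrier for nonconvex constrained optimization despite higher-order smoothness, preprint, arXiv:2612.32206.
\bibitem{Exch} An exchange law and the cost of unknown angles for Douglas--Rachford projection oracles, preprint, arXiv:2612.48343.
\end{thebibliography}
\end{document}
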